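# One Trajectory per Environment Identifies a Generic Family of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained across environments should predict how each environment evolves from new initial states. When every environment supplies a single trajectory, its vector field is seen only along a curve, and wrong models can fit all the data exactly. Existing identifiability results avoid this difficulty through repeated trajectories, labels, or structural assumptions. We prove that, generically, none of these is needed. Suppose that environments differ through a hidden context of any finite dimension $k$, that different contexts give different trajectories, and that initial states in $\mathbb R^d$ are drawn independently of the context. Under an explicit excitation condition, the law of one arbitrarily short trajectory determines the whole family of vector fields. The condition is generic among smooth, additive and Hamiltonian families, and it holds for Lotka–Volterra. We also determine the sample complexity. With $m$ training environments and smoothness $\beta+1$, the minimax $C^1$ error for adapting to a novel environment from one trajectory is of order $(\log m/m)^{\beta/(2\beta+d+k-1)}$. Exact counterexamples show what fails when the main assumptions are removed.

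## 1 Introduction

Many dynamical datasets contain a large number of related systems, each observed once. A patient has one course of a disease, and an ecosystem has one history. The LEADS framework of Yin et al. [1] treats these systems as *environments*. Each has a vector field $f_e\sim Q$, and initial states follow a common law $P_0$. In two of its three benchmarks, LEADS is trained on one trajectory per environment and tested from new initial states. Later methods describe an environment by a finite-dimensional context vector [2, 3, 4].

The available theory does not cover this regime. The bounds of [1], derived from those of Baxter [5], require many independent samples from the test distribution of each environment. A single trajectory supplies none away from one curve. Results that identify an unknown family use several trajectories with shared parameters [6, 7], or sparsity of the mechanism [8]. The need for several trajectories from one environment is listed as a limitation in [7].

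There is also a reason to expect a negative answer. Asking how the same environment would evolve from another state is a counterfactual question. With a hidden variable of dimension at least two, counterfactuals are in general not identifiable, even when that variable is independent of the input [9, 10].

We consider two research questions.

- **RQ1.** Can many environments, each observed along one short trajectory, determine the dynamics of every environment away from its trajectory?
- **RQ2.** How many environments are needed to adapt to a novel one from a single trajectory?

For RQ1 the answer is generically yes (Theorems 1 and 2). The state that an environment reaches at time $t$ is also a possible initial state. Independence between context and initial state can therefore be applied at every point of a trajectory. This gives a continuum of polynomial constraints on a single Jacobian matrix, and these constraints remove the ambiguity of the static problem. When the velocity determines the context, three noisy snapshots per environment suffice (Corollary 1).

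For RQ2, we turn the argument into a reconstruction formula and prove matching upper and lower bounds on the error (Theorem 3). We then examine two systems from [1]. With continuously distributed parameters, its linear family is not identifiable, whereas its Lotka–Volterra family is. To our knowledge, these are the first identifiability and minimax results for an unstructured family of dynamical systems with a multidimensional context and one trajectory per environment.

## 2 Approach

### 2.1 Problem setting

Let $U\subset\mathbb R^d$ be open and connected. Let $P_0$ be a probability measure on $U$ that charges every nonempty open subset, and fix a horizon $T>0$. Both $U$ and $T$ may be arbitrarily small.

A **model** $(\mathcal C,\mu,F)$ consists of an open set $\mathcal C\subset\mathbb R^k$ of contexts, a continuous positive probability density $\mu$ on $\mathcal C$, and a $C^1$ **family** $F:\mathbb R^d\times\mathcal C\to\mathbb R^d$. We write $x_t=x_t(x,c)$ for the solution of

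$$\frac{dx_t}{dt}=F(x_t,c),\qquad x_0=x,$$

which is assumed to exist on $[0,T]$ for $x\in U$. The trajectory map $\gamma(x,c)=(x_t)_{t\le T}$ is $C^1$ from $U\times\mathcal C$ into the space of continuous paths with the supremum norm.

Environment $e$ draws $c_e\sim\mu$ and, independently, $x_0^e\sim P_0$. Its vector field is $f_e=F(\cdot,c_e)$. We observe only $\gamma(x_0^e,c_e)$, whose law is denoted by $\mathcal T$. The family, the contexts and their density are unknown. A family is **additive** if $F(x,c)=f(x)+\sum_jc_jg_j(x)$. This is the finite-dimensional form of the decomposition in [1], and we do not assume it.

A model is **irredundant** if $\gamma$ is injective. It is **observable** if, for some $T_0<T$, the map $(x,c)\mapsto(x_t)_{t\le T_0}$ is an embedding: it has injective differential and is a homeomorphism onto its image. Observability says that someone who *knows* $F$ can read the context from a trajectory.

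An additive family is observable whenever $g_1(x),\dots,g_k(x)$ are linearly independent for every $x\in U$. Indeed, near any trajectory and for a small $t$, the linear system $x_t-x_0-\int_0^tf(x_s)\,ds=\sum_jc_j\int_0^tg_j(x_s)\,ds$ gives $c$ as a $C^1$ function of the path.

### 2.2 Matching the law of trajectories

Fitting every trajectory with its own context is an ill-posed problem. Call a $C^1$ map $\phi:\mathbb R^d\times\mathcal C\to\mathcal C$ a **relabelling** if every $\phi(x,\cdot)$ is a diffeomorphism of $\mathcal C$ and $\phi(x_t,c)=\phi(x,c)$ for $x\in U$ and $t\le T$. Define a family $F^\phi$ by

$$F^\phi(x,\phi(x,c))=F(x,c).$$

By uniqueness of solutions, the trajectory of $F^\phi$ from $(x,\phi(x,c))$ is $\gamma(x,c)$. The two families thus have the same trajectories, but they disagree about which ones belong to the same environment. Relabellings are built from first integrals, and every vector field has $d-1$ of these near a point where it does not vanish.

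What a relabelling can change is the frequency of each trajectory. The trajectory law of $(\mathcal C,\mu,F^\phi)$ is the image under $\gamma$ of

$$P_0(dx)\;\mu(\phi(x,c))\,|\det\partial_c\phi(x,c)|\;dc. \tag{1}$$

We therefore study the following learning problem:

$$\text{find an irredundant model }(\mathcal C',\mu',F')\text{ whose trajectory law is }\mathcal T. \tag{2}$$

Its well-posedness depends on the sensitivity of trajectories to the context. Set

$$M_t=\partial_xx_t,\qquad S_t=M_t^{-1}\partial_cx_t=\int_0^tM_s^{-1}\,\partial_cF(x_s,c)\,ds\ \in\mathbb R^{d\times k}.$$

The *minors* of a matrix are the determinants of all its square submatrices, including the empty minor $1$.

**Definition (Excitation).** Let $F(x,c)\ne0$, and let $\Pi$ be a $(d-1)\times d$ matrix whose rows are an orthonormal basis of $F(x,c)^\perp$.

- $F$ is *exciting at $(x,c)$ on $[0,\tau]$* if the minors of $\Pi S_t$ are linearly independent functions of $t\in[0,\tau]$.
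- It is *fully exciting* there if the minors of $S_t$ are linearly independent.
- The family is *exciting* if, at a dense set of points of $U\times\mathcal C$, it is exciting on $[0,\tau]$ for all small $\tau>0$.

Multiplying a matrix by a fixed invertible matrix transforms its minors by an invertible linear map. Hence the choice of $\Pi$ is irrelevant, and full excitation implies excitation. The condition involves neither $\mu$ nor $P_0$. The following result answers RQ1 (proof in Sup. A).

**Theorem 1 (Uniqueness).** *Let $(\mathcal C,\mu,F)$ be observable and exciting. Let $(\mathcal C',\mu',F')$ be any solution of (2), with contexts of any dimension $k'$. Then $k'=k$. Moreover, there is a $C^1$ diffeomorphism $\vartheta$ from an open subset of $\mathcal C'$ of full measure onto one of $\mathcal C$, which carries $\mu'$ to $\mu$ and satisfies*

$$F'(x,c')=F(x,\vartheta(c'))\qquad\text{for all }x\in U.$$

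Thus $\mathcal T$ determines the law $Q$ of the vector fields on $U$. Every solution of (2) also assigns to almost every trajectory, from a known or a novel environment, its correct vector field on all of $U$. The competing model need not be observable or exciting.

The proof rests on one identity. Let $\phi(x,c)$ be the context that the competitor assigns to $\gamma(x,c)$. The matrix $N=(\partial_c\phi)^{-1}\partial_x\phi$ measures how much this context depends on the initial state. We show that

$$\det(\mathrm{Id}_k-NS_t)=1\qquad\text{for all small }t\ge0. \tag{3}$$

The left side is a linear combination of the minors of $S_t$, and excitation forces $N=0$.

## 3 Generalizing from one trajectory per environment

We first show that excitation is typical and quantify the number of environments required. We then turn to a linear and a nonlinear example.

### 3.1 General case

**Genericity.** Let $D\supset\mathcal C$ be bounded and open, and let $r\ge2$ be an integer. Let $\mathcal V$ be any one of the following Banach spaces:

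- all families on $\mathbb R^d\times D$ with bounded continuous derivatives up to order $r$;
- the closed subspace of additive families;
- for even $d$, the closed subspace of Hamiltonian families $F=\mathbb J\nabla_xH(x,c)$, where $\mathbb J$ is the standard symplectic matrix.

**Theorem 2 (Genericity).**

*(a) The exciting families contain a dense $G_\delta$ subset of $\mathcal V$.*

*(b) Let $K\subset\mathbb R^d\times D$ be compact and $\tau>0$. Among the families in $\mathcal V$ with no zero on $K$, those that are fully exciting on $[0,\tau]$ at every point of $K$ form an open dense set.*

*(c) Consider additive families in which $f,g_1,\dots,g_k$ are polynomial of degree at most $p$, where $p\ge2^{\lceil k/d\rceil}$. Outside a proper algebraic set of coefficients, they are all exciting. In particular, almost every quadratic additive family with $k\le d$ is exciting.*

The proof is in Sup. B.1. The Hamiltonian case shows that a conservation law does not by itself prevent identification.

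**Sample complexity for known and novel environments.** Let $d\ge2$. Take $U$ bounded and convex, $P_0$ uniform, and $\mathcal C$ the open unit ball. Fix closed balls $U_0\subset U$ and $\mathcal C_0\subset\mathcal C$ of positive radii, an integer $\beta\ge1$, and $\tau\in(0,T/2]$. Let $\mathfrak M_B$ be the class of models with the following properties.

- **(A1) Smoothness.** The derivatives of $F$ of orders $0$ to $\beta+1$ on $\mathbb R^d\times2\mathcal C$, and those of $\mu$ of orders $0$ to $\beta$ on $\mathcal C$, are continuous and bounded by $B$. Also $\mu\ge1/B$.
- **(A2) Observability.** For $x\in U$ and $c,\tilde c\in\mathcal C$, we have $\sup_{t\le T/2}|x_t(x,c)-x_t(x,\tilde c)|\ge|c-\tilde c|/B$.
- **(A3) Excitation.** For $(x,c)\in U_0\times\mathcal C$ and $t\le\tau$, we have $\operatorname{dist}(x_t,U^c)\ge1/B$ and $|F(x_t,c)|\ge1/B$. The Gram matrix of the minors of $\Pi S_t$ in $L^2[0,\tau]$ has all eigenvalues at least $1/B$.

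A learner knows the class. It receives $m$ independent training trajectories with law $\mathcal T$. Given a query trajectory $\gamma$, it returns a vector field $\hat f[\gamma]$ on $U_0$. Its error is

$$\mathrm{er}(\hat f)=\sup_{(x,c)\in U_0\times\mathcal C_0}\big\|\hat f[\gamma(x,c)]-F(\cdot,c)\big\|_{C^1(U_0)}.$$

The supremum covers training and novel environments alike. The squared norm is equivalent to the penalty $\|g\|_\infty^2+\alpha\|g\|_{\mathrm{Lip}}^2$ of [1]. By Grönwall's inequality, it controls forecasts from every initial state while they remain in $U_0$.

**Theorem 3 (Minimax rate).** *For all sufficiently large $B$ there are constants $0<b_1<b_2$ such that, for all large $m$,*

$$b_1\Big(\frac{\log m}{m}\Big)^{\frac{\beta}{2\beta+d+k-1}}\le\ \inf_{\hat f}\ \sup_{\mathfrak M_B}\ \mathbb E\,\mathrm{er}(\hat f)\ \le\ b_2\Big(\frac{\log m}{m}\Big)^{\frac{\beta}{2\beta+d+k-1}}.$$

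The proof is in Sup. B.2 and B.3. The number $d+k-1$ is the dimension of the space of orbits of the family. Although the trajectories are noiseless, the rate is that of a density estimation problem, because relabellings can be detected only through frequencies.

Neither baseline of [1] is consistent in this setting. A single field for all environments has a fixed bias, and a field fitted to one environment alone is unconstrained away from one curve.

**Few and noisy observations.** Identification does not depend on recording a continuous path (proof in Sup. B.4).

**Corollary 1 (Three noisy snapshots).** *Let $U$ be bounded and $U_0\subset U$ a closed ball. Consider models whose context sets are balls and whose families extend to larger balls with bounded continuous first derivatives. Assume that:*

- *$F(x,\cdot)$ is an injective immersion of $\overline{\mathcal C}$ for every $x\in\overline U$;*
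- *at every point of $U_0\times\overline{\mathcal C}$, the family is fully exciting on $[0,\tau]$ and the trajectory stays in $U$ up to time $\tau$.*

*Then there is $\Delta_0>0$ such that the following holds for each $\Delta\in(0,\Delta_0]$. Record only $(x_0,x_\Delta,x_{2\Delta})$, with independent additive Gaussian noise of known covariance. Suppose that a competing model gives the same law, and that its three noiseless snapshots determine its context in $\overline{\mathcal C'}$. Then $x'_\Delta(x,c')=x_\Delta(x,\vartheta(c'))$ on $U_0\times\mathcal C'$, for a diffeomorphism $\vartheta:\mathcal C'\to\mathcal C$ carrying $\mu'$ to $\mu$.*

### 3.2 Linear case: decoupled modes are not identifiable

The linear example of [1] has fixed eigenvectors and environment-specific eigenvalues. In the eigenbasis it reads $F(x,c)=\operatorname{diag}(c)\,x$. It shows that excitation cannot be dropped from Theorem 1 (proof in Sup. C).

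**Proposition 1.** *Let $d=k\ge4$, let $\mu$ be uniform on a ball, and let $\overline U\subset(0,\infty)^d$ be compact. The model $F(x,c)=\operatorname{diag}(c)\,x$ is observable. Yet (2) has a solution in which almost every vector field is nonlinear on $U$.*

### 3.3 Nonlinear case: planar systems and Lotka–Volterra

In the plane, excitation can be checked without solving the variational equation (proof in Sup. C).

**Proposition 2.** *Let $d=2$ and $F(x,c)\ne0$. The family is exciting at $(x,c)$ on $[0,\tau]$ if and only if the $k$ functions $t\mapsto\det(F,\partial_{c_j}F)(x_t,c)$ are linearly independent on $[0,\tau]$. In particular, the Lotka–Volterra family*

$$\dot u=u(a-v),\qquad\dot v=v(u-b),\qquad c=(a,b), \tag{4}$$

*with $U,\mathcal C\subset(0,\infty)^2$, is observable and exciting. Theorem 1 applies to it for every $\mu$, $P_0$ and $T$.*

## 4 Ablations

We remove three further assumptions, one at a time, for system (4). Each removal produces an exact counterexample (proof in Sup. C).

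**Proposition 3.** *Consider (4) with $\overline U\subset(0,\infty)^2$ compact and $\mu$ uniform on a ball in $(0,\infty)^2$. In each of the following cases, some competitor reproduces the trajectory law, although with positive probability its vector field on $U$ is not of the form (4).*

*(a) The competitor's context may depend on the initial state.*

*(b) All environments start from the same state $x^*\in U$.*

*(c) The competitor need not be irredundant.*

Case (a) describes training by reconstruction alone, with a free context for each trajectory. It shows that zero loss on infinitely many environments does not imply correct dynamics.

Case (b) is the design of the one-trajectory experiments in [1]. Generalization under that design must come from the inductive bias of the learner. Drawing a fresh initial state in each environment uses no additional trajectories and, by Proposition 2, makes the Lotka–Volterra problem identifiable.

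## 5 Related work

Context-based models of dynamics [2, 3, 4] followed LEADS [1]. Blanke and Lelarge [3] identify physical parameters of linearly parametrized systems in a regression setting. Yao et al. [6] treat unknown functional forms by using pairs of trajectories with shared parameters. Ye et al. [7] condition on further trajectories from the same environment. They also allow an unknown observation map, which we do not. Baumgartner et al. [8] use one trajectory per parameter value and separate the coordinates of the context under sparsity and path-connectedness assumptions. Theorem 1 needs no sparsity, and it recovers the vector fields without selecting coordinates for the context.

The obstruction from measure-preserving maps is classical in nonlinear ICA [9] and was formulated for counterfactuals in [10]. Proposition 1 adapts that construction. Known remedies include monotonicity in a scalar hidden variable [11, 12], which already handles $k=1$ on an interval, optimal transport structure [13], and heterogeneity across observed covariates [14]. We use the autonomy of the dynamics instead. Our excitation condition plays the role of the variability conditions of nonlinear ICA [15], but it involves no auxiliary variable.

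For a single system, Shumaylov et al. [16] relate discovery from one trajectory to chaos and show that first integrals obstruct it. Boullé et al. [17] study one-shot recovery over a known dictionary. Minimax rates for one vector field from noisy trajectories appear in [18, 19]. Our genericity proof uses transversality in the manner of Takens [20]. The kernel, local polynomial and Fano arguments are standard [21]. The new ingredients are identity (3) and its linear form (10).

## 6 Discussions

**Limitations.** We assume deterministic dynamics, a fully observed finite-dimensional state, and a context with a density. Independence of the initial state is natural in designed experiments, but it usually fails for systems sampled after they have settled on their attractors. Excitation is a sufficient condition, and we do not claim that it is necessary. We have not verified it for the Gray–Scott or Navier–Stokes benchmarks of [1]. Theorem 3 concerns noiseless paths and the $C^1$ loss. Weaker losses may allow faster rates, and the constants may be very large in high dimension. Corollary 1 gives identifiability under noise, without a rate.

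**Conclusion.** For a generic observable family, many environments can replace repeated experiments within each environment. It suffices to draw initial states independently of the environment and to match the law of the trajectories with an irredundant model. Theorem 3 gives the number of environments that this requires.

## References

[1] Y. Yin, I. Ayed, E. de Bézenac, N. Baskiotis, P. Gallinari. LEADS: Learning dynamical systems that generalize across environments. NeurIPS, 2021.

[2] M. Kirchmeyer, Y. Yin, J. Donà, N. Baskiotis, A. Rakotomamonjy, P. Gallinari. Generalizing to new physical systems via context-informed dynamics model. ICML, 2022.

[3] M. Blanke, M. Lelarge. Interpretable meta-learning of physical systems. ICLR, 2024.

[4] R. D. Nzoyem, D. A. W. Barton, T. Deakin. Neural context flows for meta-learning of dynamical systems. arXiv:2405.02154.

[5] J. Baxter. A model of inductive bias learning. JAIR 12, 2000.

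[6] D. Yao, C. Muller, F. Locatello. Marrying causal representation learning with dynamical systems for science. NeurIPS, 2024.

[7] Y. Ye, S. Piya, X. Jiang, L. Wang. Meta-iLaD: Identifiable latent dynamics via meta-learning of dynamics environments. ICML, 2026. arXiv:2610.27180.

[8] M. W. Baumgartner, A. Lei, J. Watson, I. Posner. Disentangling dynamical systems: Causal representation learning meets local sparse attention. arXiv:2603.14483.

[9] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. Neural Networks 12, 1999.

[10] A. Nasr-Esfahany, E. Kiciman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.

[11] R. L. Matzkin. Nonparametric estimation of nonadditive random functions. Econometrica 71, 2003.

[12] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. ICML, 2023.

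[13] F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.

[14] M. Braun, A. Daoud, J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.

[15] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[16] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

[17] N. Boullé, D. Halikias, S. E. Otto, A. Townsend. A zero-one law for one-shot system identification. arXiv:2607.15832.

[18] C. Schötz. Nonparametric estimation of ordinary differential equations: Snake and stubble. arXiv:2407.14989.

[19] C. Schötz, M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

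[20] F. Takens. Detecting strange attractors in turbulence. Lecture Notes in Mathematics 898, 1981.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

---

# Supplemental Material

## A Proof of Theorem 1

**Step 1: comparing the contexts.** By observability, $\gamma$ is an embedding. Its image $\mathcal M$ is locally compact, hence open in its closure, which is the support of $\mathcal T$. The competitor's map $\gamma'$ is continuous and $P_0\otimes\mu'$ has full support, so $\gamma'$ takes its values in $\overline{\mathcal M}$. Therefore $O'=\gamma'^{-1}(\mathcal M)$ is open, and it has full measure in $U\times\mathcal C'$.

On $O'$, write $\gamma^{-1}\circ\gamma'(x,c')=(x,\psi(x,c'))$. This map is continuous and injective. It is also $C^1$: locally it equals $(\Lambda\gamma)^{-1}\circ\Lambda\gamma'$, where $\Lambda$ is a bounded linear map into $\mathbb R^{d+k}$ for which $\Lambda D\gamma$ is invertible.

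The map carries $P_0\otimes\mu'$ to $P_0\otimes\mu$. Hence, for $P_0$-almost every $x$, the map $\psi(x,\cdot)$ is an injective $C^1$ map on an open set that carries $\mu'$ to $\mu$. Invariance of domain gives $k'\le k$. Its image has positive Lebesgue measure, so $k'\ge k$. The change of variables formula now gives

$$\mu'(c')=\mu(\psi(x,c'))\,|\det\partial_{c'}\psi(x,c')|$$

almost everywhere, and by continuity everywhere on $O'$. In particular, the determinant never vanishes. So $(x,c')\mapsto(x,\psi)$ is a diffeomorphism onto an open set $O\subset U\times\mathcal C$ of full measure. Its inverse $(x,c)\mapsto(x,\phi(x,c))$ satisfies

$$\mu'(\phi(x,c))\,|\det\partial_c\phi(x,c)|=\mu(c)\qquad\text{on }O. \tag{5}$$

**Step 2: $\phi$ is constant along trajectories.** Fix a point of $O$. Since $O'$ is open, there is $\tau\in(0,T-T_0]$ such that $(x_t(x,c),\phi(x,c))\in O'$ for all $t\le\tau$ and all $(x,c)$ near that point.

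Put $c'=\phi(x,c)$. The path $(x_{t+s})_{s\le T_0}$ solves the equations of both $F(\cdot,c)$ and $F'(\cdot,c')$. It is therefore the initial part of $\gamma(x_t,c)$, and also of $\gamma'(x_t,c')=\gamma(x_t,\psi(x_t,c'))$. Observability gives $\psi(x_t,c')=c$. Thus $(x_t,c)\in O$ and

$$\phi(x_t(x,c),c)=\phi(x,c). \tag{6}$$

**Step 3: the determinant identity.** Differentiating (6) in $x$ and in $c$ gives

$$\partial_x\phi(x_t,c)\,M_t=\partial_x\phi(x,c),\qquad\partial_x\phi(x_t,c)\,M_tS_t+\partial_c\phi(x_t,c)=\partial_c\phi(x,c).$$

With $N=(\partial_c\phi)^{-1}\partial_x\phi$ evaluated at $(x,c)$, it follows that

$$\partial_c\phi(x_t,c)=\partial_c\phi(x,c)\,(\mathrm{Id}_k-NS_t).$$

By (5) and (6), $|\det\partial_c\phi(x_t,c)|$ does not depend on $t$. Its sign is constant by continuity. This proves (3) on $[0,\tau]$.

Differentiating (6) in $t$ at $0$ gives $NF(x,c)=0$. If $F(x,c)\neq0$, we can therefore write $N=\tilde N\Pi$. Expanding (3) in principal minors and applying the Cauchy–Binet formula yields

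$$\sum_{|I|=|J|\ge1}(-1)^{|J|}\det(\tilde N_{JI})\,\det\big((\Pi S_t)_{IJ}\big)=0\qquad(0\le t\le\tau).$$

At a point of excitation, all the coefficients vanish. Those with $|J|=1$ are, up to sign, the entries of $\tilde N$, so $N=0$. Such points are dense in $O$. Hence $\partial_x\phi=0$ on $O$, and $\partial_x\psi=0$ on $O'$.

**Step 4: from local to global.** Let $(x,c')\in O'$ and $c=\psi(x,c')$. The set $\{\xi\in U:\gamma'(\xi,c')=\gamma(\xi,c)\}$ is nonempty and closed in $U$. It is open because, at each of its points, $(\xi,c')\in O'$ and $\psi(\cdot,c')$ is locally constant. It therefore equals $U$.

Thus $O'=U\times\mathcal C_1'$ for an open set $\mathcal C'_1$ of full measure, and $\psi(x,c')=\vartheta(c')$. Step 1 shows that $\vartheta$ is a diffeomorphism onto an open set of full measure and carries $\mu'$ to $\mu$. Differentiating $\gamma'(x,c')=\gamma(x,\vartheta(c'))$ at $t=0$ finishes the proof. ∎

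## B Further details on generalization

Throughout this section, $n=d+k$.

### B.1 Proof of Theorem 2

**Part (b).** The Gram determinant of the minors of $S_t$ is continuous in $(F,x,c)$, which gives openness.

For density, fix $F$ with no zero on $K$. Choose $\tau'\le\tau$ so that $t\mapsto\langle x_t,F(x,c)\rangle$ has positive derivative on $[0,\tau']$ for every $(x,c)\in K$. Let $q=\binom nk$ be the number of minors of a $d\times k$ matrix. Put $\ell=q+n$ and fix $0<t_1<\dots<t_\ell=\tau'$.

*The bad set.* Let $\Sigma\subset(\mathbb R^{d\times k})^\ell$ consist of the tuples at all of whose entries some common nontrivial linear combination of minors vanishes. Distinct minors share no monomial, so every such combination is a nonzero polynomial.

We use three standard facts about semialgebraic sets [22]. The dimension of a set is at most that of the base plus the largest dimension of a fibre. Projections do not increase dimension. Every such set is a finite union of smooth manifolds.

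Taking the coefficient vector in the unit sphere of $\mathbb R^q$, we get $\dim\Sigma\le q-1+\ell(dk-1)$. Thus $\Sigma$ is a finite union of manifolds of codimension at least $n+1$.

*Perturbations.* Fix $(x,c)\in K$. Add to $F$ the family $(\xi,\tilde c)\mapsto(\tilde c_j-c_j)\,g(\xi)$, where $g\in C_c^\infty$. In the Hamiltonian case, take $g=\mathbb J\nabla H$ with $H\in C_c^\infty$. This perturbation lies in $\mathcal V$. It changes neither the trajectory from $(x,c)$ nor $M_t$, and it adds $\int_0^tM_s^{-1}g(x_s)\,ds$ to column $j$ of $S_t$.

The functions $s\mapsto g(x_s)$ are dense in $C([0,\tau'];\mathbb R^d)$. To see this, note that the arc is a graph over the direction $F(x,c)$. So there are $C^1$ coordinates $(s,w)$ near it in which it is $\{w=0\}$. For smooth $a$ and $b$, the function $\int_0^sa+b(s)\cdot w$ has differential $(a(s),b(s))$ on the arc. After cutting off and mollifying, gradients of $C_c^\infty$ functions thus approximate every continuous field along the arc. The same holds after multiplication by $\mathbb J$.

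Consequently the linear map $g\mapsto\big(\int_0^{t_i}M_s^{-1}g(x_s)\,ds\big)_{i\le\ell}$ has dense range in $(\mathbb R^d)^\ell$, and so it is onto.

*Transversality.* By compactness of $K$, there is a finite-dimensional space $\mathcal P$, spanned by such perturbations, with the following property. The map

$$(x,c,\theta)\longmapsto\big(S_{t_i}^{F+\theta}(x,c)\big)_{i\le\ell},$$

which is $C^1$ because $r\ge2$, is a submersion for $(x,c)$ near $K$ and $\theta\in\mathcal P$ near $0$. The preimage of $\Sigma$ is a finite union of $C^1$ manifolds of dimension at most $n+\dim\mathcal P-(n+1)<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. For almost every small $\theta$, the family $F+\theta$ is therefore fully exciting at every point of $K$.

**Part (a).** For a fixed point, the families that do not vanish there are open and dense in $\mathcal V$. Apply (b) with $K$ a single point of a countable dense subset of $\mathbb R^d\times D$, and with $\tau=1,\frac12,\frac13,\dots$. Baire's theorem gives the claim.

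**Part (c).** We first construct one example. Choose rationally independent $\lambda_1,\dots,\lambda_d$. Choose distinct multi-indices $\alpha_1,\dots,\alpha_k$ among the $2^se_i$ with $1\le s\le\lceil k/d\rceil$ and $1\le i\le d$. Set

$$f(x)=\operatorname{diag}(\lambda)\,x,\qquad g_j(x)=x^{\alpha_j}\mathbf 1,\qquad\nu_j=\alpha_j\cdot\lambda,$$

where $\mathbf 1=(1,\dots,1)$. At $(x,c)=(\mathbf 1,0)$,

$$(S_t)_{ij}=E_{ij}\big(e^{(\nu_j-\lambda_i)t}-1\big),\qquad E_{ij}=\frac1{\nu_j-\lambda_i}.$$

The matrix $E$ is a Cauchy matrix, so none of its minors vanishes. The $(I,J)$ minor of $S_t+E$ is

$$\det(E_{IJ})\,\exp\Big(t\,\lambda\cdot\Big(\sum_{j\in J}\alpha_j-\sum_{i\in I}e_i\Big)\Big).$$

The integer vector in the exponent determines $I$ by parity, and then $J$ by binary expansion. The exponents are thus distinct, and these $q$ functions are linearly independent. They are linear combinations of the $q$ minors of $S_t$, which are therefore independent too.

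Since these minors are analytic, some $q\times q$ determinant of their Taylor coefficients at $t=0$ is nonzero. For a general polynomial family, the same determinant is a polynomial in $x$, $c$ and the coefficients of the family. This follows from the equations $\dot x=F$, $\frac d{dt}M^{-1}=-M^{-1}\partial_xF$ and $\dot S=M^{-1}\partial_cF$.

The example shows that the product of this determinant with $|F(x,c)|^2$ is a nonzero polynomial. Outside a proper algebraic set of coefficients, it remains a nonzero polynomial in $(x,c)$. On the dense set where it does not vanish, the family is fully exciting on every short interval. ∎

### B.2 Proof of Theorem 3: upper bound

Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on the class. Set

$$h=(\log m/m)^{1/(2\beta+n-1)}.$$

If an operation below is undefined, the learner returns $0$. Its output is always bounded in $C^1$, so it suffices to prove $\mathrm{er}(\hat f)\lesssim h^\beta$ with probability $1-O(1/m)$.

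**Step 1: choosing observable coordinates.** The time derivative of $x_t(x,c)-x_t(x,\tilde c)$ is $O(|c-\tilde c|)$. By (A2), there is thus a fixed grid $0=t_0<\dots<t_L=T/2$ such that $Y(x,c)=(x_{t_0},\dots,x_{t_L})$ satisfies

$$|Y(x,c)-Y(x,\tilde c)|\ge|c-\tilde c|/(2B)\qquad\text{for }x\in\overline U,\ c,\tilde c\in\overline{\mathcal C}. \tag{7}$$

By (A1), the maps $Y$ form a relatively compact set in $C^1$ on a neighbourhood of $\overline U\times\overline{\mathcal C}$. Every $Y_*$ in its closure has first block $x$ and satisfies (7), so it embeds a neighbourhood of $\overline U\times\overline{\mathcal C}$.

Gluing local left inverses gives a compactly supported $C^1$ map $\Gamma$ with $\Gamma\circ Y_*(x,c)=c$ near $\overline U\times\overline{\mathcal C}$. After mollifying $\Gamma$, we have $\|\partial_c(\Gamma\circ Y)-\mathrm{Id}\|\le\frac12$ on $\overline U\times\overline{\mathcal C}$ for all $Y$ near $Y_*$. By compactness, there is a fixed finite list of smooth maps $\Gamma$ such that every model satisfies this inequality for at least one of them.

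For $\Gamma$ in the list, put $\eta=\Gamma\circ Y$ and $\Theta(x,c)=(x,\eta(x,c))$. The values $Y_e=Y(x_0^e,c_e)$ and $z_e=\Theta(x_0^e,c_e)$ are observed. The learner selects the first $\Gamma$ for which

$$|Y_e-Y_{e'}|\le B_1|z_e-z_{e'}|\qquad\text{for all }e,e'.$$

Here $B_1$ is a constant large enough that any $\Gamma$ with $\|\partial_c\eta-\mathrm{Id}\|\le\frac12$ passes.

Fix a small constant $\epsilon>0$. With probability $1-O(1/m)$, the points $(x_0^e,c_e)$ are $\epsilon$-dense in $U\times\mathcal C$. By (7) and Lipschitz continuity, every $\Gamma$ that passes then satisfies

$$|c-\tilde c|\le B_2\big(|\eta(x,c)-\eta(x,\tilde c)|+\epsilon\big),$$

with $B_2$ independent of $\epsilon$. Apply this to a segment of length $\sqrt\epsilon$ in $\mathcal C$, with unit direction $w$, at distance $O(\sqrt\epsilon)$ from $c$. Since $\eta$ is bounded in $C^2$, we get $|\partial_c\eta(x,c)w|\ge1/B_2-O(\sqrt\epsilon)\ge1/(2B_2)$. We conclude that

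$$|\eta(x,c)-\eta(x,\tilde c)|\ge|c-\tilde c|/(4B_2)\qquad\text{for }x\in U,\ c,\tilde c\in\mathcal C. \tag{8}$$

Indeed, Taylor's formula gives (8) when $|c-\tilde c|$ is below a constant independent of $\epsilon$. The previous display gives it otherwise, once $\epsilon$ is small.

By a union bound over the list, we may now treat $\Gamma$ as a fixed map satisfying (8).

**Step 2: a reconstruction formula.** By (8), $\Theta$ is a diffeomorphism from $U\times\mathcal C$ onto an open set $Z\subset\mathbb R^n$. It and its inverse have bounded derivatives up to order $\beta+1$. Write $\Theta^{-1}(z)=(x,\kappa(z))$ for $z=(x,y)$. The points $z_e$ have density $\rho/|U|$, where

$$\rho=\sigma\,\mu(\kappa)\det\partial_y\kappa$$

and $\sigma$ is the constant sign of the determinant. On $Z$, the function $\rho$ is bounded below and bounded in $C^\beta$.

Fix a closed ball $\mathcal C_1\subset\mathcal C$ containing $\mathcal C_0$ in its interior, and let $Z_1=\Theta(U_0\times\mathcal C_1)$. By (A3) and the quantitative inverse function theorem, there is a constant $r_0>0$ with two properties:

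- the ball of radius $r_0$ around $\Theta(x_t,c)$ lies in $Z$ whenever $(x,c)\in U_0\times\mathcal C_1$ and $t\le\tau$;
- $(x,y)\in Z_1$ whenever $(x,c)\in U_0\times\mathcal C_0$ and $|y-\eta(x,c)|\le r_0$.

For $z=\Theta(x,c)$ and $t\le\tau$, define

$$\Psi_t(z)=\Theta(x_t,c),\qquad X(z)=\partial_t\Psi_t(z)\big|_{t=0}=\Big(F(x,c),\ \sum_l\partial_l\Gamma(Y)\,F(x_{t_l},c)\Big).$$

Both maps are bounded in $C^{\beta+1}(Z)$. Their values at each $z_e$ are observed exactly, because $Y(x_t,c)$ consists of states at times at most $\tau+T/2\le T$.

Identify an alternating $k$-form $\alpha$ on $\mathbb R^n$ with its coefficient vector. Its value $\alpha(R)$ on the columns of an $n\times k$ matrix $R$ is then its scalar product with the vector of $k\times k$ minors of $R$. Write $\iota_v\alpha=\alpha(v,\cdot,\dots,\cdot)$. For $z\in Z_1$, define

$$R_t=D\Psi_t(z)^{-1}\begin{pmatrix}0\\\mathrm{Id}_k\end{pmatrix},\qquad\omega(R)=\sigma\,\mu(\kappa(z))\det\big(D\kappa(z)R\big).$$

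Let $p_t$ be the vector of $k\times k$ minors of $R_t$. Differentiating $\kappa\circ\Psi_t=\kappa$ gives $D\kappa(z)R_t=\partial_y\kappa(\Psi_tz)$ and $D\kappa\,X=0$. Hence

$$\langle\omega,p_t\rangle=\rho(\Psi_tz),\qquad\iota_X\omega=0. \tag{9}$$

Define the symmetric matrix $G=\iota_X^\top\iota_X+\int_0^\tau p_tp_t^\top\,dt$. We claim that $G\gtrsim\mathrm{Id}$ on $Z_1$. The chain rule gives

$$X=D\Theta\begin{pmatrix}F\\0\end{pmatrix},\qquad R_t=D\Theta\begin{pmatrix}-S_t\\\mathrm{Id}_k\end{pmatrix}\partial_c\eta(x_t,c)^{-1}.$$

The matrices $D\Theta$ and $\partial_c\eta$ are bounded and have bounded inverses. It therefore suffices to show that every form $\alpha$ satisfies

$$|\iota_{(F,0)}\alpha|^2+\int_0^\tau\alpha\begin{pmatrix}-S_t\\\mathrm{Id}_k\end{pmatrix}^2dt\ \gtrsim\ |\alpha|^2.$$

Rotate the state space so that $F(x,c)$ is parallel to the first axis. Write $\alpha=\alpha_0+dx^1\wedge\alpha_1$, with $\alpha_0$ and $\alpha_1$ free of $dx^1$. The first term equals $|F|^2|\alpha_1|^2\ge|\alpha_1|^2/B^2$.

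The value of $\alpha_0$ on the matrix in the integral is a combination of the minors of $\Pi S_t$. Its coefficients are, up to sign, the coordinates of $\alpha_0$. By (A3), its squared $L^2$ norm is at least $|\alpha_0|^2/B$. It differs from the value of $\alpha$ by $O(|\alpha_1|)$. The left side thus controls both $|\alpha_1|^2$ and $|\alpha_0|^2$, which proves the claim.

Equations (9) now give the reconstruction formula

$$\omega(z)=G(z)^{-1}\int_0^\tau\rho(\Psi_tz)\,p_t(z)\,dt. \tag{10}$$

The environments are the level sets of $\kappa$. They are the graphs $y=\eta(x,c)$, with slope

$$\partial_x\eta(x,c)=A(x,\eta(x,c)),\qquad A=-(\partial_y\kappa)^{-1}\partial_x\kappa.$$

By Cramer's rule, each entry of $A$ is, up to sign, a coordinate of $\omega$ divided by the coordinate $\omega(R_0)=\rho\gtrsim1$. It therefore suffices to estimate the right side of (10).

**Step 3: estimating the flow.** Fix a small constant $\epsilon_0$. We have $mh^n/\log m=h^{1-2\beta}\to\infty$. Chernoff's bound on a grid then shows that, with probability $1-O(1/m)$:

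- every ball of radius $2h$ contains $O(mh^n)$ of the points $z_e$;
- every ball of radius $\epsilon_0h$ contained in $Z$ contains $\gtrsim mh^n$ of them.

Let $u$ be a coordinate of $\Psi_t$ or $X$, and let $z\in Z_1$. Fit a polynomial of degree $\beta$ by least squares to the values $u(z_e)$ with $|z_e-z|\le h$. Let $P$ be its difference from the Taylor polynomial of $u$ at $z$. Least squares is an orthogonal projection, so the root mean square of $P$ over these points is $O(h^{\beta+1})$.

By equivalence of norms on polynomials, $\sup|\nabla P|\lesssim h^{-1}\sup|P|$ on the ball of radius $h$ around $z$. For small $\epsilon_0$, it follows that $|P|\ge\frac12\sup|P|$ on some sub-ball of radius $\epsilon_0h$. That sub-ball contains a fixed fraction of the points. Hence $\sup|P|\lesssim h^{\beta+1}$ and $\sup|\nabla P|\lesssim h^\beta$.

Uniformly over $z\in Z_1$ and $t\le\tau$, the fits therefore estimate $\Psi_t$ and $X$ within $O(h^{\beta+1})$, and their derivatives within $O(h^\beta)$. The plug-in estimates $\hat p_t$ and $\hat G$ have error $O(h^\beta)$.

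**Step 4: estimating the density along orbits.** Let $\mathsf K$ be a Lipschitz kernel supported in the unit ball of $\mathbb R^n$, with integral $1$ and vanishing moments of orders $1$ to $\beta-1$. Put $\mathsf K_h=h^{-n}\mathsf K(\cdot/h)$ and

$$\hat\rho(w)=\frac{|U|}m\sum_e\mathsf K_h(w-z_e),\qquad\hat\omega(z)=\hat G^{-1}\int_0^\tau\hat\rho(\hat\Psi_tz)\,\hat p_t\,dt.$$

On the event of Step 3, $\hat\rho$ is $O(1)$ and has Lipschitz constant $O(1/h)$. Replacing $\hat\Psi_t$ and $\hat p_t$ by their true values thus changes the integral by $O(h^\beta)$. The integral then becomes

$$\frac1m\sum_e\xi_z(z_e),\qquad\xi_z(w)=|U|\int_0^\tau\mathsf K_h(\Psi_tz-w)\,p_t(z)\,dt.$$

Since $\rho$ is bounded in $C^\beta$, the mean of $\xi_z(z_e)$ is within $O(h^\beta)$ of the integral in (10).

The curve $x_t$ has speed at least $1/B$ and bounded acceleration. So $[0,\tau]$ splits into $O(1)$ intervals, on each of which the curve advances in a fixed direction at speed at least $1/(2B)$. Hence $\Psi_tz$ spends time $O(h)$ in any ball of radius $h$, and

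$$|\xi_z|\lesssim h^{1-n},\qquad\mathbb E|\xi_z(z_e)|\lesssim1,\qquad\mathbb E|\xi_z(z_e)|^2\lesssim h^{1-n}.$$

Also, $\xi_z(w)$ is Lipschitz in $z$ with constant $O(h^{-n-1})$. Apply Bernstein's inequality on an $h^{n+1+\beta}$-net of $Z_1$, whose size is polynomial in $m$. With probability $1-O(1/m)$, the deviation of the average from its mean is, uniformly on $Z_1$,

$$O\bigg(\sqrt{\frac{h^{1-n}\log m}m}+\frac{h^{1-n}\log m}m+h^\beta\bigg)=O(h^\beta).$$

Thus $|\hat\omega-\omega|\lesssim h^\beta$. Taking ratios gives an estimate $\hat A$ with $|\hat A-A|\lesssim h^\beta$ on $Z_1$.

**Step 5: adapting to the query.** Let the query be $\gamma(x_0,c)$ with $(x_0,c)\in U_0\times\mathcal C_0$. It reveals $\eta(x_0,c)$. For $x\in U_0$, the function $y(s)=\eta(x_0+s(x-x_0),c)$ solves

$$y'(s)=A\big(x_0+s(x-x_0),y(s)\big)(x-x_0),\qquad0\le s\le1.$$

Apply Euler's method with $m$ steps and with $\hat A$ in place of $A$. While the numerical solution is within $r_0$ of $y(s)$, it is evaluated in $Z_1$, where Step 4 applies and $A$ has bounded derivative. Induction and the discrete Grönwall inequality bound its error by $O(h^\beta+1/m)=O(h^\beta)$, which is below $r_0$ for large $m$. So we know $\eta(x,c)$ within $O(h^\beta)$ for every $x\in U_0$.

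Let $V$ denote the first $d$ components of $X$. At the point $(x,\eta(x,c))$,

$$F(x,c)=V,\qquad\partial_xF(x,c)=\partial_xV+\partial_yV\,A.$$

The right sides are Lipschitz. Steps 3 and 4 therefore give estimates of $F(x,c)$ and $\partial_xF(x,c)$ with error $O(h^\beta)$.

Finally, take a finite $h^\beta$-net, in $C^1(U_0)$, of the vector fields satisfying the bounds in (A1). Return the element whose values and derivatives are closest to these estimates, in maximum norm over an $h^\beta$-net of $U_0$. Some element has discrepancy $O(h^\beta)$, so the selected one does too. All these fields have bounded second derivatives, so the selected one is within $O(h^\beta)$ of $F(\cdot,c)$ in $C^1(U_0)$. Every bound is uniform in the query. ∎

### B.3 Proof of Theorem 3: lower bound

We write $x^1,\dots,x^d$ for the coordinates of the state and keep the same $h$.

**A reference model.** Take $\mu$ uniform. Start from the family

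$$\epsilon\Big(1,\ \sum_{j=1}^kc_j\sin(jx^1),\ 0,\dots,0\Big),$$

with $\epsilon$ so small that trajectories from $U_0$ stay in a compact subset of $U$ up to time $\tau$. The functions $\sin(js)$ are linearly independent on every interval. By compactness, (A2) holds for some constant.

Apply the proof of Theorem 2(b) with $K=U_0\times\overline{\mathcal C}$ and $D=2\mathcal C$. It gives an arbitrarily close family $F$ that is fully exciting on $K$ and has bounded derivatives of all orders. For all large $B$, this model lies in $\mathfrak M_{B/2}$. The first component of $F$ is bounded below by a positive constant. Moreover, there are a point $x^*\in U_0$ and a ball in $\mathcal C_0$ on which $|\partial_{c_1}F(x^*,\cdot)|\gtrsim1$.

Every orbit crosses the hyperplane through $x^*$ orthogonal to $e_1$ exactly once, and transversally. Let $W(x,c)\in\mathbb R^{d-1}$ be the position of the crossing relative to $x^*$. Then $W$ is smooth and constant along orbits, with

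$$W(x^*,c)=0,\qquad\partial_{x^2}W_1(x^*,c)=1.$$

For fixed $x^1$ and $c$, the map $(x^2,\dots,x^d)\mapsto W$ is a diffeomorphism, with locally uniform bounds. So $\{x\in U:|W(x,c)|\le h\}$ has volume $O(h^{d-1})$, uniformly in $c\in\mathcal C$.

**The alternatives.** In the ball of contexts above, choose points $c^1,\dots,c^M$ at mutual distance at least $3h$, with $M\asymp h^{-k}$. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ near all states reached from $U$ by time $T$. Let $\zeta(w,v)$ be smooth, supported in the unit ball of $\mathbb R^{d-1}\times\mathbb R^k$, and equal to $w_1$ near the origin. For a small constant $a>0$, set

$$\phi_j(x,c)=c+ah^{\beta+1}\chi(x)\,\zeta\Big(\frac{W(x,c)}h,\frac{c-c^j}h\Big)\,e_1,\qquad F_j=F^{\phi_j}.$$

The map $\phi_j-c$ has $C^{\beta+1}$ norm $O(a)$ and vanishes when $|c-c^j|\ge h$. So $\phi_j$ is a relabelling, and $\|F_j-F\|_{C^{\beta+1}}=O(a)$. The inequalities (A1)–(A3) are stable under such perturbations. For small $a$, every $(\mathcal C,\mu,F_j)$ therefore lies in $\mathfrak M_B$.

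**Divergence.** By (1), the likelihood ratio of the trajectory law $\mathcal T_j$ to the reference law $\mathcal T$ is $\det\partial_c\phi_j=1+O(ah^\beta)$. It equals $1$ outside a set of probability $O(h^{d-1}h^k)$. Hence

$$\mathrm{KL}(\mathcal T_j^{\otimes m}\,\|\,\mathcal T^{\otimes m})\le m\,\chi^2(\mathcal T_j\,\|\,\mathcal T)\lesssim ma^2h^{2\beta+n-1}=a^2\log m.$$

Since $\log M\asymp\log m$, Fano's inequality shows that, for small $a$, every rule for guessing a uniformly chosen index $j$ errs with probability at least $1/2$.

**Separation.** We have $\phi_l(x^*,c^j)=c^j$ for all $l$ and $j$. So the query trajectory from $(x^*,c^j)$ is the same in every model. For $l\ne j$, its vector field is $F_l(\cdot,c^j)=F(\cdot,c^j)$.

For $l=j$, we have $\partial_c\phi_j=\mathrm{Id}$ and $\partial_{x^2}\phi_j=ah^\beta e_1$ at $(x^*,c^j)$. Differentiating $F_j(x,\phi_j(x,c))=F(x,c)$ gives

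$$\partial_{x^2}F_j(x^*,c^j)-\partial_{x^2}F(x^*,c^j)=-ah^\beta\,\partial_{c_1}F(x^*,c^j).$$

Any two alternatives therefore require answers at $C^1$ distance $\gtrsim ah^\beta$ on one of these $M$ fixed queries. A learner whose error is below half that distance determines $j$. Its expected error is thus $\gtrsim h^\beta$ under some alternative. ∎

### B.4 Proof of Corollary 1

As $\Delta\to0$, the map $(x_\Delta-x)/\Delta$ and its derivative in $c$ converge uniformly on $\overline U\times\overline{\mathcal C}$ to $F$ and $\partial_cF$. For small $\Delta$, the map $(x,c)\mapsto(x,x_\Delta)$ is therefore an embedding of this set.

The Riemann sums of the Gram matrix of the minors of $S_t$ also converge uniformly. So, for small $\Delta$, the minors of $S_{i\Delta}$, $0\le i\le\tau/\Delta$, are linearly independent sequences at every point of $U_0\times\overline{\mathcal C}$. These two requirements, with $2\Delta\le T$, define $\Delta_0$.

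A Gaussian characteristic function never vanishes, so the two noiseless laws agree. The part of their support with $x_0\in U$ is the injective image of $U\times\overline{\mathcal C}$, and also of $U\times\overline{\mathcal C'}$. Hence each $\psi(x,\cdot)$ is a homeomorphism between closed balls, and it maps interior onto interior. Step 1 of Sup. A then applies with $O=U\times\mathcal C$. This set is connected, so $\det\partial_c\phi$ has constant sign.

Suppose that $x,x_\Delta\in U$. The pair $(x_\Delta,x_{2\Delta})$ is a transition both of the true context $c$ and of the competing context $\phi(x,c)$. One transition determines the true context, so $\phi(x_\Delta,c)=\phi(x,c)$.

Iterating gives (6) near each point of $U_0\times\mathcal C$, for all $t=i\Delta\le\tau$. Step 3 of Sup. A gives (3) at these times. Expanding (3) in the minors of $S_{i\Delta}$ yields $N=0$. Thus $\phi$ does not depend on $x\in U_0$, and its inverse is the required $\vartheta$. ∎

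## C Details on the examples

In Propositions 1 and 3, the trajectories from $U$ stay up to time $T$ in a compact subset of the open positive orthant. Let $\chi$ be a smooth cutoff equal to $1$ on this set and compactly supported in the orthant.

**Proof of Proposition 1.** The family is additive with $g_j(x)=x^je_j$, so it is observable by Sec. 2.1. The function

$$W(x,c)=c_2\log x^1-c_1\log x^2$$

is a first integral. Let $\bar c$ be the centre of the ball $\mathcal C$. Let $\phi(x,\cdot)$ rotate $(c_3,c_4)$ about $(\bar c_3,\bar c_4)$ through the angle $\chi(x)W(x,c)$, and fix the other coordinates.

The angle does not depend on $c_3$ or $c_4$. So $\phi(x,\cdot)$ is a diffeomorphism of the ball with Jacobian $1$. By (1), the irredundant model $(\mathcal C,\mu,F^\phi)$ has trajectory law $\mathcal T$.

Suppose that $c_2'\ne0$ and $(c_3',c_4')\ne(\bar c_3,\bar c_4)$. Then the third component of $F^\phi(\cdot,c')$ on $U$ is $x^3$ times a nonconstant function of $(x^1,x^2)$. This field is not linear. ∎

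**Proof of Proposition 2.** In the plane, $\Pi w$ is a nonzero multiple of $\det(F(x,c),w)$. The minors of $\Pi S_t$ are $1$ and its $k$ entries, which vanish at $t=0$. They are independent exactly when the derivatives of the entries are. Since $F(x_t,c)=M_tF(x,c)$,

$$\frac d{dt}\det\big(F(x,c),S_te_j\big)=\frac{\det(F,\partial_{c_j}F)(x_t,c)}{\det M_t}.$$

The denominator is positive and does not depend on $j$, which proves the criterion.

System (4) is additive with $g_1=(u,0)$ and $g_2=(0,-v)$, so it is observable. The two determinants are $-uv(u-b)$ and $-uv(a-v)$. A linear relation between them would confine an arc of the trajectory to a line. But trajectories lie in level sets of

$$W=u+v-b\log u-a\log v. \tag{11}$$

This function is strictly convex in $(u,v)$, so its level sets contain no segment. The family is therefore exciting on every interval at every point that is not an equilibrium. ∎

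**Proof of Proposition 3.** Fix $x^*\in U$ and a nonzero $\zeta\in C_c^\infty(\mathcal C)$. With $W$ as in (11), set

$$w(x,c)=\chi(x)\,\zeta(c)\,\big(W(x,c)-W(x^*,c)\big),\qquad\phi_\pm(x,c)=c\pm\epsilon\,w(x,c)\,e_1.$$

For small $\epsilon>0$, both maps are relabellings.

Since $F(x,\cdot)$ is injective, the identity $F^{\phi_\pm}(\cdot,c')=F(\cdot,c)$ on $U$ forces $\phi_\pm(\cdot,c)\equiv c'$ on $U$. As $W(\cdot,c)$ is not constant, this requires $\zeta(c)=0$ and $c=c'$. Hence $F^{\phi_\pm}(\cdot,c')$ is not of the form (4) whenever $\zeta(c')\ne0$.

(a) Draw $(x,c)\sim P_0\otimes\mu$, and use the family $F^{\phi_+}$ with context $c'=\phi_+(x,c)$. The resulting trajectory is exactly $\gamma(x,c)$. Moreover, $\zeta(c')\neq0$ with positive probability, because $\phi_+(x,\cdot)$ is a diffeomorphism of $\mathcal C$.

(b) We have $\phi_+(x^*,c)=c$. Started from $x^*$, the models $(\mathcal C,\mu,F)$ and $(\mathcal C,\mu,F^{\phi_+})$ have the same trajectory law.

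(c) We have $\det\partial_c\phi_\pm=1\pm\epsilon\,\partial_{c_1}w$, and these two functions average to $1$. By (1), the equal mixture of $(\mathcal C,\mu,F^{\phi_+})$ and $(\mathcal C,\mu,F^{\phi_-})$ has trajectory law $\mathcal T$. This mixture is a model whose context set consists of two disjoint copies of $\mathcal C$. ∎
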